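# A Short Proof That the Most-Demanding Member Should Dictate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee must decide on a policy that is either good or bad. A lobbyist who wants it enacted may run any public experiment, after which members may learn more at a uniformly posterior separable cost. Akkar (2025) showed that handing the decision to the most-demanding member minimises both error probabilities and every member's information cost, among all simultaneous voting mechanisms. I give a short, self-contained proof that does not solve the dictator's learning problem. It uses Jensen's inequality twice and Markov's inequality once. Like the original, it presupposes that the dictatorship has an equilibrium, and selects the lobbyist's preferred equilibrium after every public signal.

## 1 Introduction

> *The rule of many is not good; one ruler let there be.*
>
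> Homer, *Iliad* 2.204, as quoted in Aristotle's *Metaphysics*

Akkar (2025) identifies a setting in which every member of a committee would take this advice. The members want to enact good policies and block bad ones, but weigh the two errors differently. A lobbyist, who wants every policy enacted, freely designs the public evidence. Each member may then buy private evidence before a simultaneous vote. Information costs are uniformly posterior separable, and equilibria are selected in the lobbyist's favour. Akkar's Theorem 1 says that the dictatorship of the member who is hardest to convince is then *dominant*. No other mechanism enacts more good policies, blocks more bad ones, or spares any member any cost.

How much must we know about a dictator's behaviour to prove this? I show that two facts suffice. The first gives a floor on the lobbyist's payoff, and the second a ceiling.

**1) A dictator who is content to enact without learning remains so at every higher belief.**

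So at the most-demanding member's threshold $q^*$, immediate enactment is everyone's first choice. No mechanism can then tempt a member to deviate: while her peers stay uninformed, it offers her nothing that she could not do as a dictator. From a prior $p<q^*$, the lobbyist can reach $q^*$ with probability $p/q^*$. He secures at least this much under every mechanism.

**2) A dictator enacts only at beliefs where she is content to stop learning.**

So the most-demanding member enacts only when her posterior is at least $q^*$. Her posterior has mean $p$. By Markov's inequality, her dictatorship gives the lobbyist at most $p/q^*$.

The floor meets the ceiling, and the experiment that attains both leaves no good policy blocked and no member paying for information. The theorem follows.

### Contribution and Literature

The theorem is Akkar's, and my contribution is a simpler proof. His proof, the only other one I know, has three technical stages. I dispense with each.

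1. He solves the dictator's problem at every belief. This involves a reduction to experiments with two posteriors and the local invariance of optimal posteriors, taken from Caplin, Dean and Leahy (2022). I need neither. The two facts above come from a single inequality, (3.2).
2. He computes the lobbyist's payoff at every belief and concavifies it, following Kamenica and Gentzkow (2011). I only bound it.
3. For an arbitrary mechanism, he computes a member's continuation payoff, subtracts a dictator's, and shows that the difference is concave. I observe instead that her options are among the dictator's.

The saving is possible because the theorem does not depend on what the dictator learns off the equilibrium path. Akkar's Lemma 1 describes that behaviour, and mine does not.

Several ingredients are borrowed. From Akkar I take the closing argument, in which the lobbyist reuses one experiment under every mechanism, and the intuition that information is worth most to a dictator. Working with payoffs net of information costs is standard (Caplin and Dean, 2013), as is the fact that optimal posteriors lie where a payoff touches its concave envelope. Matysková and Montes (2023) show that a sender facing one receiver can restrict himself to beliefs at which she does not learn. The second fact above is the idea behind their result, and I prove it directly. The bound $p/q^*$ is familiar from Kamenica and Gentzkow's prosecutor example. For voters who cannot acquire information, Alonso and Câmara (2016) and Bardhi and Guo (2018) are the closest antecedents of the theorem.

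### Outline

Section 2 recalls the model. Section 3 proves the two facts about dictators, and Section 4 deduces the theorem. Section 5 comments on the existence and selection of equilibria.

## 2 The Model

The model is that of Akkar (2025). A policy is good with prior probability $p\in(0,1)$, and bad otherwise. The committee has members $m_1,\dots,m_N$. Enactment pays $m_i$ the amount $u_i\ge 0$ if the policy is good and $-1$ if it is bad. Blocking pays $0$. When she assigns probability $q$ to a good policy, enactment is therefore worth
$$
g_i(q):=(1+u_i)q-1 .
$$
The lobbyist's payoff is the probability of enactment.

The lobbyist moves first. At no cost, he chooses any distribution with mean $p$ for a public *interim belief* $r\in[0,1]$. After seeing $r$, each member $m_i$ privately chooses any distribution with mean $r$ for her own *posterior* $q\in[0,1]$. She pays
$$
\mathbb E\,c_i(q)-c_i(r),
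$$
where $c_i:[0,1]\to[0,\infty)$ is convex. Members' signals are independent given the state and the public signal.

The members then vote simultaneously. A *voting mechanism* consists of measurable vote spaces $V_1,\dots,V_N$ and a measurable rule $D:\prod_i V_i\to[0,1]$ giving the probability of enactment. Two conditions are imposed:

- Against any fixed votes of her peers, each member has a vote that minimises $D$ and one that maximises it.
- There are vote profiles $\underline v$ and $\bar v$ with $D(\underline v)=0$ and $D(\bar v)=1$.

Members' strategies form a *continuation equilibrium* at $r$ if, given her peers' strategies, each member's vote is optimal at every posterior and her experiment is optimal given how she votes. In particular, she cannot gain by changing her experiment and her votes together.

*Equilibrium* means lobbyist-preferred perfect Bayesian equilibrium. At each $r$, members play a continuation equilibrium with the highest enactment probability, and the lobbyist best responds to this play. This is how Akkar applies the selection in proving his Lemma 1 and Claim 1. Like him, I presuppose that the dictatorship under study has an equilibrium. Section 5 returns to both points.

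### Dominant Voting Mechanisms

A mechanism is *dominant* if it has an equilibrium which, relative to every equilibrium of every other mechanism,

1. blocks a bad policy with weakly higher probability,
2. enacts a good policy with weakly higher probability, and
3. gives each member a weakly lower expected information cost.

## 3 Dictatorships

**Definition 1.** A voting mechanism is an *$m_i$-dictatorship* if $D$ depends on $m_i$'s vote alone.

Fix a member $m_i$. A *plan at $r$* is a random pair $(q,a)\in[0,1]\times\{0,1\}$ with $\mathbb E\,q=r$. Here $q$ is her posterior, and $a=1$ means that the policy is enacted.

Suppose that her peers' votes are fixed, or that the mechanism ignores them. Whatever experiment and votes she chooses then generate a plan, in which $a$ is independent of the state given $q$. Her payoff is thus
$$
\mathbb E\,f_i(q,a)+c_i(r),\qquad\text{where}\quad f_i(q,a):=a\,g_i(q)-c_i(q). \tag{3.1}
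$$
The term $c_i(r)$ is beyond her control, so define
$$
W_i(r):=\sup_{\text{plans at } r}\mathbb E\,f_i(q,a),\qquad e_i(r):=f_i(r,1).
$$
Call a plan *optimal* if it attains the supremum. A dictator can generate every plan, by randomising between $\underline v_i$ and $\bar v_i$ after seeing $q$. So in every continuation equilibrium she follows an optimal plan.

*Immediate enactment* is the plan $(q,a)=(r,1)$. It is optimal exactly on the set
$$
S_i:=\{r\in[0,1]: W_i(r)=e_i(r)\}.
$$

**Lemma 1.** For each member $m_i$:

(a) $S_i=[\bar q_i,1]$ for some $\bar q_i\in[(1+u_i)^{-1},1]$.

(b) Every optimal plan at $r$ satisfies $\mathbb P(a=1)\le r/\bar q_i$.

With ties resolved in the lobbyist's favour, the lemma implies that the dictator $m_i$ enacts for certain if and only if $r\ge\bar q_i$. So $\bar q_i$ is what Akkar calls her *upper threshold of persuasion*.

*Proof, Lemma 1.* Drop the index $i$. The function $e=g-c$ is concave. The function $W$ is finite, and it is concave because a lottery over two plans is a plan at the corresponding average belief. Also $W(q)\ge f(q,a)$ for all $q$ and $a$, since deciding without learning is a plan.

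Let $\varphi$ be any concave function with $\varphi(q)\ge f(q,a)$ for all $q$ and $a$. By Jensen's inequality, every plan at $r$ satisfies
$$
\mathbb E\,f(q,a)\;\le\;\mathbb E\,\varphi(q)\;\le\;\varphi(r). \tag{3.2}
$$
Each part of the lemma comes from one choice of $\varphi$.

(a) We have $1\in S$, because nothing can be learnt at $r=1$ and $g(1)\ge0$. No $r<(1+u)^{-1}$ lies in $S$, because blocking is strictly better there. The concave functions $W$ and $e$ are continuous on $(0,1)$, so $S$ has a least element $\bar q\ge(1+u)^{-1}$. If $\bar q=1$, we are done. Otherwise, set
$$
\varphi:=W \text{ on } [0,\bar q],\qquad \varphi:=e \text{ on } [\bar q,1].
$$
Both pieces are concave. Since $e\le W$ with equality at $\bar q$, their one-sided derivatives at the join satisfy
$$
e'_+(\bar q)\le W'_+(\bar q)\le W'_-(\bar q).
$$
So $\varphi$ is concave. It lies above $f$ on $[0,\bar q]$ because $W$ does, and on $[\bar q,1]$ because $g\ge0$ there. Now (3.2) gives $W\le\varphi$. Hence $W=e$ on $[\bar q,1]$.

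(b) Take $\varphi=W$. For an optimal plan, the two ends of (3.2) are equal, so $f(q,a)=W(q)$ almost surely. On the event $a=1$, this says that $q\in S$. By Markov's inequality,
$$
\mathbb P(a=1)\le\mathbb P(q\ge\bar q)\le r/\bar q. \qquad\blacksquare
$$

## 4 A Dominant Dictatorship

**Definition 2.** A *most-demanding member*, denoted $m^*$, is one whose threshold equals $q^*:=\max_i\bar q_i$.

**Theorem 1** (Akkar, 2025). In the model of Section 2, the $m^*$-dictatorship is dominant.

Lemma 1(a) gives the floor on the lobbyist's payoff under every mechanism. Lemma 1(b) shows that the $m^*$-dictatorship holds him to that floor.

*Proof, Theorem 1.* Let $\rho:=\max\{p,q^*\}$. Let $\mu^*$ be the experiment that induces the interim belief $\rho$ with probability $p/\rho$, and the belief $0$ otherwise.

**Step 1. Every equilibrium of every mechanism enacts with probability at least $p/\rho$.**

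Consider the following play at $\rho$. Nobody acquires information. At a posterior $q$ with $g_i(q)\ge0$, member $m_i$ votes $\bar v_i$. At any other posterior, she casts a vote minimising $D(\cdot,\bar v_{-i})$.

Since $g_i(\rho)\ge 0$ for all $i$, the votes actually cast are $\bar v$, and the policy is enacted. Against $\bar v_{-i}$, the prescribed vote is optimal at every posterior. Any deviation by $m_i$ generates a plan at $\rho$ and pays (3.1). No such plan beats immediate enactment, because $\rho\in S_i$ by Lemma 1(a).

This play is therefore a continuation equilibrium. So any lobbyist-preferred one also enacts for certain at $\rho$, and $\mu^*$ earns the lobbyist at least $p/\rho$.

**Step 2. The $m^*$-dictatorship has an equilibrium which enacts with probability $p/\rho$, never blocks a good policy, and costs the members nothing.**

Take the members' strategies from any equilibrium of this dictatorship. At $\rho$, replace them with the play from Step 1, which is also lobbyist-preferred. By Lemma 1(b), the policy is enacted with probability at most $r/q^*$ after each interim belief $r$. Since $\mathbb E\,r=p$, no experiment earns the lobbyist more than
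$$
\min\{1,\,p/q^*\}=p/\rho .
$$
So $\mu^*$ is a best response, and we have an equilibrium. Nobody pays for information, since members acquire none at $\rho$ and there is none to acquire at $0$. A good policy almost surely leads to the belief $\rho$, and is then enacted.

**Step 3. Comparison.**

The equilibrium of Step 2 cannot be improved upon in information costs or in the treatment of good policies. As for bad policies, Step 1 shows that every equilibrium of every mechanism has
$$
\mathbb P(\text{enact and bad})\;\ge\;\mathbb P(\text{enact})-\mathbb P(\text{good})\;\ge\;\frac p\rho-p .
$$
Both inequalities are equalities in the equilibrium of Step 2. Dividing by $1-p$ completes the proof. $\blacksquare$

## 5 Discussion

The proof shares two conventions with the original. I comment on each.

### Equilibrium Existence

A mechanism with no equilibrium cannot be dominant, and convexity of costs does not by itself guarantee one. Suppose the dictator has $u=1$, with $c=0$ on $(0,1)$ and $c(0)=c(1)=1$. At $r=1/2$, she can approach the full-information payoff but cannot attain it, so she has no best response.

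A jump at an endpoint is the only possible obstacle: an equilibrium exists whenever the dictator's $c$ is continuous. To see this, identify plans with their distributions. These form a compact metric space under weak convergence, on which $\mathbb E\,q$, $\mathbb E\,f(q,a)$ and $\mathbb E\,a$ are continuous. At each $r$, we can therefore choose a plan that maximises $\mathbb E\,a$ among the optimal ones.

This choice can be made measurable in $r$ by the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19). That theorem takes a measurable correspondence with nonempty compact values in a separable metric space. It says that the maximisers of a continuous function form another such correspondence, which has a measurable selection. Apply it twice, starting from the correspondence $r\mapsto\{\text{plans at } r\}$, which is measurable because its graph is compact.

Almost surely, the chosen plan enacts exactly when $g(q)\ge0$. Let the dictator use its experiment and this voting rule, and let her peers learn nothing and cast fixed votes. These are lobbyist-preferred continuation equilibria, and Step 2 completes them to an equilibrium.

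### Equilibrium Selection

Akkar's proofs apply the selection after every interim belief, and so does mine. His definition can also be read as ranking perfect Bayesian equilibria only by their overall enactment probability. On that reading, Steps 2 and 3 stand, since Lemma 1(b) covers every continuation equilibrium.

Step 1 then runs as follows. Take a selected equilibrium, substitute the play of Step 1 at $\rho$, and let the lobbyist re-optimise. The result is a perfect Bayesian equilibrium worth at least $p/\rho$ to him, so the selected one is worth at least as much. This requires that he have a best response to the amended strategies, and I claim the theorem on this second reading only under that condition. The original argument needs the same kind of condition, since its Claim 1 treats amended strategies as part of an equilibrium.
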